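# When Noninterference Needs the Whole Trace: A Dichotomy for Unwinding Deterministic Finite-State Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noninterference is a property of traces, but compositional proofs establish it step by step from a piece of state attached to each security domain. For intransitive policies this method, unwinding, is known to be complete when the state may store the entire history. We determine the policies for which finite auxiliary state is enough. We consider deterministic finite-state systems, static policies and TA-security, the form of noninterference that unwinding characterizes. If the policy graph avoids two patterns, called a bypass and a split, then every secure system has an unwinding after finite auxiliary state is added. If it contains either pattern, then some secure system needs Θ(n) bits after n steps, the same order as the trace itself. The classification covers all static policies, including those with cycles, and can be computed in polynomial time. We apply it to downgraders, a cryptographic controller and kernel policies with a scheduler.

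## 1 Introduction

A separation kernel must ensure that information moves between its partitions only along declared channels. The resulting policy is usually intransitive: a secret partition may send to a downgrader, and the downgrader to a public partition, although no direct flow is allowed.

Zhao, Sanán, Zhang and Liu [1] introduced π-Core to verify such reactive systems one event at a time. Their proof system establishes assertions about states. They point out that noninterference depends on traces, and list its compositional verification as future work. Their later paper [2] gives sound event-level *unwinding conditions*. As in Rushby's method [3] and the verification of seL4 [4], each domain is assigned a part of the state. Each step must change these parts only as the policy permits.

This raises the question of how much of the trace has to be kept in the state. For transitive policies, Rushby showed that an unwinding exists on the system's own states. For arbitrary policies, van der Meyden [5] showed that a system is TA-secure exactly when its unfolding has an unwinding. The states of the unfolding are whole traces, so it is infinite even when the system is finite. Eggert, van der Meyden, Schnoor and Wilke [6] decide TA-security in polynomial time, using a different family of relations. Those relations certify security, but they do not divide the state among the domains. Such a division is what allows a policy to be enforced by access control.

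In this paper, we settle for every static policy whether van der Meyden's completeness theorem remains true with finite state.

The closest result in concurrency theory is Zielonka's theorem [7], which distributes regular trace languages over finite-state processes. There, the participants in an action all exchange their states. Here an action sends information in one direction, and the sender need not receive an acknowledgement. A receiver also learns the order of actions performed by domains that are unaware of each other. Two domains can therefore know different things about the order of the same past events.

We adapt the bounded time stamps of [7, 8, 9], and the accompanying fact about maximal common events, to one-way communication. Our lower bounds use the index and equality arguments of communication complexity [10]. The second is related to Duboc's separation of products of automata from asynchronous automata [11].

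The contributions are as follows.

1. We define two patterns in policy graphs and show that they can be detected in polynomial time. Each forces linear memory for some deterministic finite-state TA-secure system. (Sections 3.1 and 3.2)
2. We show that without these patterns, the knowledge of a sender and a receiver can be merged in boundedly many pieces. Each piece can be identified by one of the two after a bounded exchange of information. (Sections 3.3 and 3.4)
3. We turn this decomposition into finite auxiliary state for every deterministic finite-state TA-secure system. (Section 3.5)
4. We classify several standard architectures. For example, an acyclic policy with a scheduler visible to all domains guarantees finite auxiliary state exactly when it is transitive. (Section 4)

## 2 Systems and Event Contexts

This section introduces the system model, the auxiliary state used in proofs, and the knowledge that a domain may have of a trace.

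### 2.1 Systems and Noninterference

A *policy* is a reflexive relation $\rightsquigarrow$ on a finite set $D$ of domains. When $d\rightsquigarrow x$, we say that $x$ *sees* $d$.

A *system* has a finite set $A$ of actions, a map $\mathrm{dom}:A\to D$, a set of states with an initial state, and a total deterministic step function $(s,a)\mapsto s\cdot a$. Each domain makes an observation in each state. We assume that all states are reachable, and write $\mathrm{obs}_u(\alpha)$ for the observation of $u$ after the trace $\alpha\in A^*$.

A parallel event system of π-Core fits this model if each of its event systems belongs to a fixed domain. An action then names the event system that takes the next atomic step and resolves its choices. A disabled action leaves the configuration unchanged.

Following [5], put $\mathrm{ta}_u(\varepsilon)=\varepsilon$ and
$$
\mathrm{ta}_u(\alpha a)=
\begin{cases}
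(\mathrm{ta}_u(\alpha),\ \mathrm{ta}_{\mathrm{dom}\,a}(\alpha),\ a)&\text{if $u$ sees }\mathrm{dom}\,a,\\
\mathrm{ta}_u(\alpha)&\text{otherwise.}
\end{cases}
$$
A system is *TA-secure*, or simply *secure*, if $\mathrm{obs}_u(\alpha)$ is a function of $\mathrm{ta}_u(\alpha)$ for every $u$.

### 2.2 Event Contexts

The event context of π-Core stores one entry for each event system. We let such an entry summarize the past.

**Definition 1 (Context).** A *context* gives each domain $u$ a set $X_u$ with an initial value. For each action $a$ whose domain $v$ is seen by $u$, it gives a map $\delta_{a,u}:X_u\times X_v\to X_u$. The entries evolve by
$$x_u(\alpha a)=\delta_{a,u}(x_u(\alpha),x_v(\alpha))$$
if $u$ sees $v$, and by $x_u(\alpha a)=x_u(\alpha)$ otherwise.

It is a context *for* a system if each $\mathrm{obs}_u(\alpha)$ is a function of $x_u(\alpha)$. It is *finite* if all $X_u$ are finite. Its *memory* after $n$ steps is $\max_u\log_2|\{x_u(\alpha):|\alpha|\le n\}|$.

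By induction, $x_u(\alpha)$ is a function of $\mathrm{ta}_u(\alpha)$, so a system with a context is secure. Conversely, $x_u=\mathrm{ta}_u$ is a context for every secure system. Its memory is $O(n)$, since there are at most $(|A|+1)^n$ traces of length at most $n$.

An *unwinding* [3, 5] is a family of equivalences $\sim_u$ on states with three properties:

- states related by $\sim_u$ give $u$ the same observation;
- $s\sim_u s\cdot a$ whenever $u$ does not see $\mathrm{dom}\,a$;
- $s\sim_u t$ and $s\sim_{\mathrm{dom}\,a}t$ imply $s\cdot a\sim_u t\cdot a$.

Adding a context to the state gives an unwinding, with $\sim_u$ being equality of $x_u$. Conversely, the classes of an unwinding form a context. The third property defines $\delta_{a,u}$ on the pairs of classes that occur together, and its other values are arbitrary. Hence a finite system has a finite context exactly when some finite system with the same observations has an unwinding.

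### 2.3 Views

Fix a trace $\alpha$. From now on an *event* is an occurrence of an action in $\alpha$. We name it by its domain and its rank among the events of that domain. We write $e<f$ for the order in $\alpha$. A domain sees an event if it sees the event's domain.

Write $e\to f$ if $e<f$ and $\mathrm{dom}\,f$ sees $e$. Let $\preceq$ be the reflexive transitive closure of $\to$, and $\prec$ its strict part. For a domain $w$, add a virtual event $\top_w$ of domain $w$ after all real events. A *route* from $e$ to $w$ is a path $e\to\cdots\to\top_w$.

Let $E_w$ be the set of real events with a route to $w$. It is downward closed under $\preceq$. Its last $d$-event, if there is one, is written $\ell_w(d)$.

A domain $x$ *records $e$ for $w$* if $x$ sees $e$ and $E_w\cup\{\top_w\}$ contains an $x$-event $g\ge e$. In that case $e\in E_w$, and $x$ also records every earlier event that it sees. Define
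$$
e\lhd_w f\iff e<f,\quad f\in E_w,\quad\text{and some domain that records $e$ for $w$ sees }f .
$$
The *view* of $w$ is the structure $(E_w,\lhd_w)$ labelled by actions. A *linearization* is an ordering of $E_w$ that extends $\lhd_w$, read as a trace.

Two distinct events of $E_w$ are related by $\lhd_w$ whenever the domain of one sees the other. Thus the view determines $\to$ and $\preceq$ on $E_w$.

**Lemma 1.** *(a) The term $\mathrm{ta}_w(\alpha)$ determines the view of $w$. (b) Every linearization $\beta$ gives $w$ the same view as $\alpha$, and $\mathrm{ta}_w(\beta)=\mathrm{ta}_w(\alpha)$.*

*Proof.* For $g\in E_w\cup\{\top_w\}$, let the *log* of $g$ be the sequence of earlier events seen by $\mathrm{dom}\,g$. The term of $\mathrm{dom}\,g$ just before $g$ consists of the actions in this log, each paired with its sender's term at that moment.

(a) Unpacking $\mathrm{ta}_w(\alpha)$ recursively gives all the logs. Each log contains an initial segment of the events of each domain, so it also gives their names. The logs determine $E_w$ and recording. If $x$ records $e$ and sees $f\in E_w$, take a log of an $x$-event that contains $e$, or the log of $e$ followed by $e$ itself. Then $e<f$ exactly when $f$ follows $e$ in this sequence or is absent from it.

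(b) The relation $\to$ on $E_w$ is the same in $\beta$, so routes and recording are unchanged. Every $\lhd_w$-pair of $\alpha$ is therefore one of $\beta$. Conversely, let $x$ witness $e\lhd_w f$ in $\beta$. If $f<e$ in $\alpha$, then $x$ witnesses $f\lhd_w e$ in $\alpha$, which $\beta$ must respect. So the views agree.

Each log has the same members in both traces. It also has the same order, because its members are pairwise related by $\lhd_w$. Induction along $\to$ gives equality of the terms. ∎

A *view formula* is a formula of monadic second-order logic (MSO) over a view. Transitive closures are MSO-definable, and the view is MSO-definable in $\alpha$. Every view formula therefore translates into an MSO formula over words. By Lemma 1(b), the translation gives the same answers on $\alpha$ and on each linearization. We use Büchi's theorem [12] that MSO-definable word languages are regular.

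## 3 Compositional Verification of Noninterference

We first state the classification. We then prove its lower bounds and construct the finite contexts.

### 3.1 Classification of Policies

A set $Y\subseteq D$ is *rooted at* $t\in Y$ if every member has a $\rightsquigarrow$-path to $t$ inside $Y$. The set *sees* $d$ if some member sees $d$. It *co-observes* $d,d'$ if a single member sees both. Put
$$N(p,h)=\{y\in D: y\text{ sees }p,\text{ and at least one of }y,p\text{ sees }h\}.$$

**Definition 2 (Bypass).** A *bypass* consists of domains $h,p$ and a rooted set $Y$ such that $p$ sees $h$, $h$ does not see $p$, and $Y$ sees both $h$ and $p$ but does not co-observe them.

**Definition 3 (Split).** A *split* consists of a rooted set $Y$ and a sequence $p,h_1,\dots,h_k,q$ of its members, with $k\ge1$ and repetitions allowed. The set $Y$ must co-observe every consecutive pair. With $N_1=N(p,h_1)$ and $N_2=N(q,h_k)$, we also require
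$$
N_1\cap\{h_1,\dots,h_k,q\}=\emptyset,\qquad
N_2\cap\{p,h_1,\dots,h_k\}=\emptyset,\qquad
N_1\cap N_2\cap Y=\emptyset .
$$

In a bypass, $p$ can mark a position in the sequence of $h$-actions. The mark and the sequence then reach the root separately. In a split, two groups of domains learn different ordering facts about the same sequence of rounds.

**Theorem 1 (Dichotomy).** *For every policy, the following hold for the deterministic systems of Section 2.1.*

1. *If the policy has neither a bypass nor a split, then every finite TA-secure system has a finite context.*
2. *Otherwise, there is a finite TA-secure system for which every context has memory $\Omega(n)$.*

*Which case holds can be decided in time polynomial in $|D|$.*

We prove the last statement now. For a bypass, enumerate $h,p$ and the root $t$. Delete the domains that see both $h$ and $p$, and take the largest remaining set rooted at $t$. Check that it sees $h$ and $p$.

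For a split, enumerate $p,h_1,h_k,q,t$. Delete $N_1\cap N_2$, and take the largest remaining set $Y$ rooted at $t$. Check the conditions on the two end pairs. Then search for a path of co-observed pairs from $h_1$ to $h_k$ in $Y\setminus(N_1\cup N_2)$. In both tests the remaining conditions are preserved when $Y$ grows, so the largest set suffices.

### 3.2 Lower Bounds

Let $Y$, rooted at $t$, belong to a bypass or a split. Give each $y\in Y$ a *report* action. Let $\rho$ list the reports in order of decreasing distance from $t$ in $Y$. In a trace $\gamma\rho$, the set $E_t$ contains all reports and all events of $\gamma$ seen by $Y$.

We use the following fact about any context.

(∗) If two traces give the same entries to all members of $Y$, then they give $t$ the same entry after $\rho$ is appended.

In both constructions only $t$ has a nonconstant observation. This observation is MSO-definable and determined by the view of $t$. So it is produced by a finite system, which is secure by Lemma 1(a).

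**Bypass.** Give $h$ two further actions $0,1$, and give $p$ an action $\mu$. Let $t$ observe the first bit in $E_t$ that follows the first $\mu$ in $E_t$, or $\bot$ if there is none. The view determines this because $p$ sees $h$.

For $a\in\{0,1\}^n$, put $\gamma(a,i)=a_1\cdots a_i\,\mu\,a_{i+1}\cdots a_n$. Recall that $h$ does not see $p$. So if $y\in Y$ does not see $p$, then $\mathrm{ta}_y(\gamma(a,i))=\mathrm{ta}_y(a)$. If $y\in Y$ sees $p$, then it does not see $h$, and $\mathrm{ta}_y(\gamma(a,i))$ depends only on $a_1\cdots a_i$.

Suppose that distinct $a,a'\in\{0,1\}^n$ give the same entries on $Y$, and let $i+1$ be their first difference. Then $\gamma(a,i)$ and $\gamma(a',i)$ also give the same entries on $Y$. After $\rho$, however, $t$ observes $a_{i+1}$ and $a'_{i+1}$ respectively. This contradicts (∗). Hence some entry takes at least $2^{n/|D|}$ values.

**Split.** Give each domain in the sequence one *work* action, denoted by the domain itself. Call two work actions *dependent* if $Y$ co-observes their domains. Define
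$$
R_{ij}=P_i\,h_1\cdots h_k\,Q_j,\qquad
P_0=ph_1,\quad P_1=h_1p,\quad Q_0=qh_k,\quad Q_1=h_kq .
$$
The conditions of a split imply that $h_1$ does not see $p$ and that $h_k$ does not see $q$. In particular $p\ne h_1$ and $q\ne h_k$.

Let $L$ be the closure of $\{R_{00},R_{11}\}^*$ under swaps of adjacent independent letters. By Ochmański's theorem [13], such a closure of $X^*$ is regular if $X$ is finite and the letters of each word of $X$ form a connected dependence graph. Thus $L$ is regular.

Let $t$ observe whether all of the following hold:

1. $E_t$ contains a report of every $y\in Y$.
2. Every work event in $E_t$ precedes all reports in $E_t$ whose domains see it.
3. The work events of $E_t$, in their order in the trace, form a word of $L$.

The view determines conditions 1 and 2. When these hold, any two dependent work events are related by $\lhd_t$. The view then determines the word in condition 3 up to independent swaps, so it determines the observation.

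For $a,b\in\{0,1\}^n$, put $\gamma(a,b)=R_{a_1b_1}\cdots R_{a_nb_n}$. Each bit is the order of two dependent events whose names do not depend on $a$ or $b$. Therefore $\gamma(a,b)\in L$ exactly when $a=b$, and this is what $t$ observes after $\gamma(a,b)\rho$.

We claim that $\mathrm{ta}_y(\gamma(a,b))$ is independent of $a$ for all $y\notin N_1$. We argue by induction along the trace. Letters outside the factors $P_i$ have senders outside $N_1$, so they preserve the claim.

Within $P_i$, a domain $y\notin N_1$ sees at most one of the two letters. If it sees $h_1$, the sender is outside $N_1$ and does not see $p$. If it sees $p$, then $p$ does not see $h_1$, and so $p\notin N_1$. In either case the sender's term is independent of $a$, and the claim follows. Symmetrically, the terms of domains outside $N_2$ are independent of $b$.

Suppose that $\gamma(a,a)$ and $\gamma(b,b)$ give the same entries on $Y$. Every member of $Y$ lies outside $N_1$ or outside $N_2$, so $\gamma(a,b)$ gives those entries too. By (∗), $a=b$. Some entry therefore takes at least $2^{n/|D|}$ values on traces of length $(k+4)n$. This proves Theorem 1(2).

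### 3.3 Common Events

For the rest of Section 3, the policy has neither a bypass nor a split. Fix distinct domains $v\rightsquigarrow u$. We let $w$ range over $\{u,v\}$ and write $\bar w$ for the other domain.

For a trace $\alpha$, put $E=E_u\cup E_v$ and $W=E_u\cap E_v$. Events in $W$ are *common*, and events in $E_w\setminus W$ are *$w$-only*. Let $H_w$ be the set of domains of the $w$-only events.

The union of a set rooted at $u$ and a set rooted at $v$ is rooted at $u$.

**Lemma 2.** *Let $g$ be $w$-only, let $e,f\in E_{\bar w}$, and let $g<e\le f$. If $\mathrm{dom}\,g$ sees $e$ and $f$, then some domain that sees $f$ records $e$ for $w$. In particular, $e\in E_w$.*

*Proof.* Take a route from $g$ to $w$, and let $g'$ be its last element whose domain sees $g$. Then $g'>g$.

For $z\in\{e,f\}$, take a route from $z$ to $\bar w$. No domain on this route sees $g$, since $g\notin E_{\bar w}$. Let $Y$ consist of these domains and of the domains on the first route from $g'$ onwards. The set $Y$ is rooted and sees both $z$ and $g$. Moreover, $\mathrm{dom}\,g$ sees $z$ while $\mathrm{dom}\,z$ does not see $g$.

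Since there is no bypass, a member of $Y$ sees both events. This member can only be $\mathrm{dom}\,g'$. Thus $\mathrm{dom}\,g'$ sees $e$ and $f$. If $g'\ge e$, it records $e$ for $w$. Otherwise $g'$ is a later $w$-only event satisfying the hypotheses, and we repeat the argument. ∎

**Lemma 3.** *(a) No member of $\{w\}\cup H_w$ sees a member of $H_{\bar w}$. (b) A $\preceq$-maximal common event is the last event of its domain in both $E_u$ and $E_v$.*

*Proof.* (a) Let $f$ be $\bar w$-only. Clearly $w$ does not see $f$. Suppose that the domain of a $w$-only event $g$ sees $f$. If $f<g$, then $f\in E_w$ directly. If $g<f$, then $f\in E_w$ by Lemma 2. Both are contradictions.

(b) Let $m$ be a maximal common event, and suppose that a later event $e$ of its domain lies in $E_{\bar w}$. By maximality, $e\notin E_w$. Let $g$ follow $m$ on a route to $w$. Its domain sees $e$, so $g<e$. By maximality, $g$ is $w$-only. Lemma 2 now gives $e\in E_w$, a contradiction. ∎

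By part (b), $W$ is the downward closure of the events $\ell_w(d)$ with $d\notin H_u\cup H_v$. So $W$ is definable in either view once $H_u$ and $H_v$ are known. We next show that bounded information determines these two sets.

Let $e$ be a $d$-event. For each domain $x\ne d$, take the last $x$-event $g\preceq e$, and then the last $d$-event that is $\preceq g$, when these exist. The events obtained are *exposed at $e$*. The *stamp* of $e$ is the least natural number that is not the stamp of an event exposed at $e$.

Stamps are smaller than $|D|$ and depend only on the $\preceq$-past. They are definable by view formulas, which guess the stamps and check the rule.

The *profile* of $w$ lists which events $\ell_w(d)$ exist, their stamps, and the order $\preceq$ between them.

**Lemma 4.** *The profiles of $u$ and $v$ determine $H_u$ and $H_v$.*

*Proof.* Each event $\ell_w(d)$ has a route to $w$ that uses only events of the form $\ell_w(x)$. To construct it, repeatedly replace the next event of a route by the last event of that domain in $E_w$. Call such routes *final*.

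Suppose that $\alpha$ and $\alpha'$ have the same profiles and that $H_w\setminus H'_w\ne\emptyset$, where primes refer to $\alpha'$. Choose $d$ in this difference with $\ell_w(d)$ maximal under $\preceq$. If $\ell_w(d)\prec\ell_w(x)$, then $x\in H_w$, and maximality gives
$$x\in H'_w. \tag{1}$$

In $\alpha'$, the event $\ell_w(d)$ is common and lies below a maximal common event. By Lemma 3(b) and (1), it is itself maximal, and it equals $\ell_{\bar w}(d)$. Consequently $\ell_w(d)$ and $\ell_{\bar w}(d)$ have equal stamps in both traces. Also, $\ell_{\bar w}(d)\prec\ell_{\bar w}(x)$ implies
$$x\in H'_{\bar w}. \tag{2}$$

Now work in $\alpha$. The event $e=\ell_w(d)$ is $w$-only, so $g_0=\ell_{\bar w}(d)$ precedes it. Take a shortest final route
$$g_0\to g_1\to\cdots\to g_l\to\top_{\bar w}.$$
Let $i$ be largest with $g_i\preceq e$, and put $h=\mathrm{dom}\,g_i$.

If $g_i$ were the last $h$-event that is $\preceq e$, then $h\ne d$ and $g_0$ would be exposed at $e$. This contradicts equality of the stamps. So there is an $h$-event $f$ with $g_i<f\preceq e$, and $f\notin E_{\bar w}$. It follows that $i<l$ and $g_{i+1}<f$. Put $p=\mathrm{dom}\,g_{i+1}$, which sees $h$.

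Let $Y$ contain the following domains.

- Those on a $\to$-path from $f$ to $e$. They do not see $p$, by the choice of $i$. In particular, $h$ does not see $p$.
- Those after $e$ on a final route to $w$. They do not see $p$, by (1), (2) and Lemma 3(a) applied to $\alpha'$.
- Those after $g_{i+1}$ on the displayed route. They do not see $h$, since that route is shortest. The first of them sees $p$.

Then $Y$ is rooted and sees $h$ and $p$ without co-observing them. This is a bypass, a contradiction. ∎

### 3.4 Merging Two Views

For $e,f\in E$, write $e\lhd f$ if $e<f$ and some domain that sees $f$ records $e$ for $u$ or for $v$. If $v$ now performs an action, the new view of $u$ is $(E,\lhd)$ together with one maximal event. We therefore need to linearize $(E,\lhd)$ using the two old views.

For each domain $d$ occurring in $W$, its *landmark* $m_d$ is its last common event. A set $K$ of such domains is *upper* if $d\in K$ and $m_d\preceq m_{d'}$ imply $d'\in K$. For an upper set $K$, put
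$$Y_w=\{w\}\cup H_w\cup K .$$
This set is rooted at $w$. Indeed, a route from a $w$-only event stays among $w$-only events. Every common event on a route from $m_d$, with $d\in K$, has its domain in $K$.

**Lemma 5.** *An upper set $K$ has a partition $K^u,K^v$, depending only on $K,H_u,H_v$, with two properties.*

- *(a) $Y_u\cup Y_v$ co-observes no pair in $K^u\times K^v$.*
- *(b) If $h\in K^w$, $p\in Y_{\bar w}$, and $Y_{\bar w}$ co-observes $p,h$, then $Y_w$ co-observes them too.*

*Proof.* Join two members of $K$ when $Y_u\cup Y_v$ co-observes them. Call $h\in K$ *$w$-marked* if, for some $p\in Y_w$, the pair $p,h$ is co-observed by $Y_w$ but not by $Y_{\bar w}$.

Suppose that a path $h_1,\dots,h_k$ joins a $v$-marked domain, with witness $p$, to a $u$-marked domain, with witness $q$. We claim that $N(p,h_1)\cap Y_u=\emptyset$. This is immediate if $p$ does not see $h_1$. Suppose that $p$ sees $h_1$. The domain $h_1\in Y_u$ does not see $p$, since it would then see both. As there is no bypass, $Y_u$ does not see $p$ at all, which proves the claim.

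Symmetrically, $N(q,h_k)\cap Y_v=\emptyset$. We have $h_i,q\in Y_u$ and $h_i,p\in Y_v$. Thus $p,h_1,\dots,h_k,q$ is a split in $Y_u\cup Y_v$, a contradiction.

So no connected component has both marks. Let $K^v$ be the union of the components with a $v$-mark, and let $K^u$ be the rest. ∎

We use the following notions for an event $f\in E$, relative to an upper set $K$.

- It is *late* if every $d$ with $f\preceq m_d$ belongs to $K$.
- It is a *seed* if some $d\in K$ sees $f$ and $m_d<f$. In that case $m_d\lhd_w f$ whenever $f\in E_w$.
- It is *plain* if it is late and is not a seed.

The *owner* of a late event is $w$ if the event is $w$-only, or if it is common with its domain in $K^w$.

**Lemma 6 (Ownership).** *Let $e\lhd f$, where $e$ is late and $f$ is plain with owner $w$. Then $e\lhd_w f$. If $e$ is also plain, its owner is $w$.*

*Proof.* We use two observations, each for $z\in\{u,v\}$.

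(i) A domain that records a late event for $z$ lies in $Y_z$. Its recording event is $\top_z$, or is $z$-only, or is common. In the last case lateness puts the domain in $K$.

(ii) No member of $Y_z$ sees a plain $\bar z$-only event. For $\{z\}\cup H_z$ this is Lemma 3(a). An event seen by $d\in K$ is either at most $m_d$, and hence common, or a seed.

Choose $x$ and $z$ such that $x$ sees $f$ and records $e$ for $z$. By (i), both $x$ and $\mathrm{dom}\,e$ lie in $Y_z$. By (ii), $f\in E_z$. If $z=w$, we have $e\lhd_w f$.

Otherwise $f$ is common and $\mathrm{dom}\,f\in K^w$. Lemma 5(b) gives a domain $x'\in Y_w$ that sees $e$ and $f$. There are three cases.

- If $x'=w$, it records $e$ for $w$.
- If $x'\in K$, then $f\le m_{x'}$ because $f$ is not a seed. Again $x'$ records $e$ for $w$.
- If $x'\in H_w$, take a $w$-only event $g$ of domain $x'$. Either $g\ge e$ and $x'$ records $e$ for $w$, or Lemma 2 applies to $g,e,f$.

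In each case $e\lhd_w f$.

Now let $e$ be plain. We know that $e\in E_w$ and, by (i), that $Y_w$ co-observes the domains of $e$ and $f$. If $e$ is $w$-only, we are done. If both events are common, apply Lemma 5(a). Finally, suppose that $e$ is common and $f$ is $w$-only. If $\mathrm{dom}\,e$ were in $K^{\bar w}$, Lemma 5(b) would give a member of $Y_{\bar w}$ that sees $f$, contrary to (ii). ∎

**Lemma 7.** *The restriction of $\lhd^+$ to landmarks is generated by the restrictions of $\lhd_u^+$ and $\lhd_v^+$.*

*Proof.* Let $m_a\lhd^+m_b$, with no landmark strictly between them in this order. Take a shortest chain
$$m_a=e_0\lhd e_1\lhd\cdots\lhd e_l=m_b .$$
If $l=1$, the pair belongs to $\lhd_u$ or $\lhd_v$, because $m_b$ is common. Assume that $l\ge2$.

The set $K=\{d:m_a\lhd^*m_d\}$ is upper, and every $e_i$ is late. If $e_i$ is a seed because of $d\in K$, then $m_a\lhd^*m_d\lhd^+m_b$, so $d=a$ and $m_a\lhd e_i$. Since the chain is shortest, $e_2,\dots,e_l$ are plain.

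Let $w$ own $e_l$. Applying Lemma 6 backwards gives $e_1\lhd_w\cdots\lhd_w e_l$. If $e_1$ is a seed, then $m_a\lhd_w e_1$ directly. Otherwise $e_1$ is plain with owner $w$, and Lemma 6 gives the same conclusion. ∎

**Lemma 8 (Merging).** *There are finitely many view sentences for $u$ and for $v$ whose truth values determine a scheme*
$$(w_1,\varphi_1),\dots,(w_r,\varphi_r),$$
*where $w_i\in\{u,v\}$ and $\varphi_i$ is a view formula with one free event variable, such that the following holds for every trace. The sets $P_i\subseteq E_{w_i}$ selected by the $\varphi_i$ partition $E$. If $e\lhd f$, $e\in P_i$ and $f\in P_j$, then either $i<j$, or $i=j$ and $e\lhd_{w_i}f$.*

*Proof.* The first sentences describe the profiles. By Lemma 4 they determine $H_u,H_v$, and hence definitions of $W$ and of the landmarks in both views. For each possible value of $H_u,H_v$, further sentences describe which landmarks exist and how $\lhd_w^+$ orders them.

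By Lemma 7, we can then choose by a fixed rule an enumeration $d_1,\dots,d_k$ of the domains in $W$ such that $m_{d_i}\lhd^+m_{d_j}$ implies $j<i$. Each set $K_j=\{d_1,\dots,d_j\}$, for $0\le j\le k$, is upper. Fix its partition by Lemma 5.

Let $F_j$ be the upward closure under $\lhd$ of the $K_j$-seeds, and put $F_{k+1}=E$. Then
$$\emptyset=F_0\subseteq F_1\subseteq\dots\subseteq F_{k+1}.$$
Every event of $F_{j+1}$ is $K_j$-late. This is trivial for $j=k$. For $j<k$, the event is strictly above some $m_{d_i}$ with $i\le j+1$, so every landmark at or above it has index at most $j$. Hence the events of $F_{j+1}\setminus F_j$ are $K_j$-plain.

Let $P_{j,w}$ consist of the events of $F_{j+1}\setminus F_j$ whose owner relative to $K_j$ is $w$. List these sets by decreasing $j$. Upward closure of the $F_j$ gives the required property for pairs in different layers. Lemma 6 gives it for pairs in the same layer.

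It remains to define $P_{j,w}$ in the view of $w$. Let $F_j^w$ be the upward closure under $\lhd_w$ of the $K_j$-seeds in $E_w$, and put $F_{k+1}^w=E_w$. These sets are definable in that view, and $F_j^w\subseteq F_j$. We claim that
$$
P_{j,w}=\{f\in F_{j+1}^w\setminus F_j^w:\ f\notin W\text{ or }\mathrm{dom}\,f\in K_j^w\}.
$$
Every event $f$ on either side is $K_j$-plain with owner $w$. It suffices to show, for such an $f$ and $i\in\{j,j+1\}$, that $f\in F_i$ implies $f\in F_i^w$. This is clear for $i=k+1$.

Otherwise, take a chain from a $K_i$-seed to $f$ that contains no other $K_i$-seed. The chain lies in $F_{j+1}$, so its events are $K_j$-late. All but possibly the first are $K_j$-plain. Applying Lemma 6 backwards from $f$ shows that every link belongs to $\lhd_w$. Hence $f\in F_i^w$. ∎

### 3.5 Construction of Finite Contexts

Lemma 8 handles one merge. Applying it repeatedly seems to require more and more information about the earlier views. We avoid this by letting each domain keep summaries for several colourings of its view. One of these colourings will support every future merge.

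*Proof of Theorem 1(1).* Fix a finite secure system. Translate the formulas of Lemma 8, for all edges of the policy, into formulas over words. There are finitely many of them.

**Colours.** By Büchi's theorem there is a morphism $\xi:A^*\to T$ into a finite monoid with the following property. Whether a formula $\varphi$ from a scheme selects the displayed position in $\alpha_1a\alpha_2$ depends only on the triple
$$(\xi(\alpha_1),\,a,\,\xi(\alpha_2)).$$
Call this triple the *true colour* of the position. Put $C=T\times A\times T$, and let $B_\varphi\subseteq C$ be the set of true colours that $\varphi$ selects.

For $n\in T$, define the recolouring $\sigma_n(s,a,t)=(s,a,tn)$. Appending $a$ to a trace changes the old true colours by $\sigma_{\xi(a)}$.

**Summaries.** A word over $C$ has an underlying trace, on which formulas and observations can be evaluated. Choose a finite monoid $M$ that recognizes each of the following regular languages over $C$:

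- for each domain and observation, the words whose trace yields that observation;
- for each sentence of Lemma 8, the words whose trace satisfies it;
- for each formula $\varphi$ of a scheme, the *$\varphi$-correct* words, in which $\varphi$ selects exactly the positions with colours in $B_\varphi$.

Write $\beta\equiv\beta'$ if every morphism $C^*\to M$ takes the same value on both words. This congruence has finite index and saturates the listed languages. It is also preserved by every morphism $C^*\to C^*$. In particular, recolouring and the projection $\beta|_B$ onto $B\subseteq C$ are well defined on classes.

**Updates.** An entry of the context is a set of $\equiv$-classes, initially $\{[\varepsilon]\}$. Let $u$ see an action $a$ of domain $v$. We first form a set $Z$ of classes.

- If $u=v$, take $Z=x_u$.
- If $u\ne v$, consider every pair $[\beta_u]\in x_u$ and $[\beta_v]\in x_v$. Read off the scheme from the truth values of the sentences in these two classes. If $\beta_{w_i}$ is $\varphi_i$-correct for every $i$, put into $Z$ the class of
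$$\beta_{w_1}|_{B_{\varphi_1}}\cdots\beta_{w_r}|_{B_{\varphi_r}}. \tag{3}$$

The new entry of $u$ is
$$\bigl\{\,[\,\sigma_n(\sigma_{\xi(a)}(\beta)\,(s,a,1))\,]\ :\ [\beta]\in Z,\ s,n\in T\,\bigr\}.$$
This defines a finite context. Every reachable entry is closed under all the $\sigma_n$.

**Correctness.** We prove two statements by induction on $\alpha$, for every domain $w$.

- (S) Every class in $x_w(\alpha)$ contains a word whose underlying trace is a linearization of the view of $w$.
- (T) Some class in $x_w(\alpha)$ contains such a word in which every event has its true colour in $\alpha$.

Both hold for the empty trace. If $w$ does not see the next action, its view and its entry are unchanged. Then (S) persists, and (T) follows from closure under recolouring. If $w$ performs the action itself, its view gains one maximal event, and both statements follow from the update rule.

Now let $u\ne v$ see the action $a$ of $v$. For (S), represent any two classes by coloured linearizations. By Lemma 1(b), the scheme read from them is the scheme of $\alpha$. If the correctness tests succeed, the factors of (3) list exactly the sets $P_i$, each in an order extending $\lhd_{w_i}$. By Lemma 8, their concatenation orders $E$ consistently with $\lhd$. Appending $a$ gives a linearization of the new view of $u$.

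For (T), take the two linearizations with true colours. Each $\varphi_i$ selects the same events in its linearization as in $\alpha$. These are the events with true colours in $B_{\varphi_i}$, so all the tests succeed. Choosing $s=\xi(\alpha)$ and $n=1$ gives every event its true colour in $\alpha a$.

Finally, $x_w(\alpha)$ is nonempty by (T). By (S) and Lemma 1(b), each of its classes contains a word whose trace has the same $\mathrm{ta}_w$ as $\alpha$. The system is secure, so that trace yields $\mathrm{obs}_w(\alpha)$. The class determines this observation, and therefore so does the entry. ∎

## 4 Case Studies

Call a policy *finitary* if it falls under Theorem 1(1). We ignore self-loops when speaking of paths and cycles.

### 4.1 Multilevel Security and Downgraders

Every transitive policy is finitary. The root of a rooted set sees everything that the set sees, which excludes a bypass. It would also lie in $N_1\cap N_2$, which excludes a split. This agrees with Rushby's theorem [3].

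An acyclic policy with at most one path between any two domains is also finitary. This class includes all chains and trees of downgraders. A bypass would give two paths from $h$ to the root, one through $p$ and one avoiding it.

To exclude a split, note that every rooted set induces a tree directed towards its root. Distinct co-observed members are siblings, or parent and child. In a split, $p$ would be the parent or a sibling of $h_1$, so the parent of $h_1$ would lie in $N_1$. The sequence $h_1,\dots,h_k$ avoids $N_1$, so it stays strictly below that parent. Symmetrically, it stays strictly below the parent of $h_k$. The two parents then coincide and lie in $N_1\cap N_2\cap Y$, a contradiction.

### 4.2 A Cryptographic Controller

In the controller discussed in [3, 6], a domain Red sends message bodies to Crypto and headers to a separate filter. Both forward to Black.

Take $h=\text{Red}$, $p=\text{Crypto}$ and $Y=\{\text{filter},\text{Black}\}$. This is a bypass. So this four-domain policy has a finite secure system for which every context needs linear memory.

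### 4.3 Kernels with a Scheduler

Kernel policies such as that of seL4 [4] contain a scheduler domain that may influence every partition, while no partition may influence it.

**Corollary 1.** *An acyclic policy with a domain that all domains see is finitary if and only if it is transitive.*

*Proof.* Transitive policies were treated above. Let $s$ be seen by all domains, and suppose that $p\rightsquigarrow x\rightsquigarrow q$ but $p\not\rightsquigarrow q$. By acyclicity the four domains are distinct.

The set $Y=\{s,p,x,q\}$ is rooted at $q$ and co-observes the pairs $p,s$ and $s,q$. We have $N(p,s)\cap Y=\{p,x\}$ and $N(q,s)\cap Y=\{q\}$. Thus $p,s,q$ is a split. ∎

A single downgrader is therefore finitary on its own, but ceases to be so when a common scheduler is added.

### 4.4 Two-Way Channels

Consider partitions $1,\dots,n$ in a line, with two-way channels between neighbours. No bypass exists, since the policy is symmetric. For $n\ge5$, the sequence $1,3,5$ is a split with $N_1=\{2\}$ and $N_2=\{4\}$.

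For $n\le4$, each end pair of a split would have to be $\{1,3\}$, observed by $2$, or $\{2,4\}$, observed by $3$. If the two end pairs were equal, their observer would lie in $N_1\cap N_2\cap Y$. If they differed, the observer of one would belong to the other. Both possibilities are excluded by Definition 3. So the line is finitary exactly when $n\le4$.

## 5 Discussion and Conclusion

We have classified the static policies for which TA-security of deterministic finite-state systems can always be proved from finite state attached to the domains. Under a finitary policy, every such secure system has an access-control implementation with finite entries: an action reads its sender's entry and updates the entry of each permitted receiver from that value and the receiver's own. Under every other policy, the worst-case memory is $\Theta(n)$. No policy has an intermediate worst case, such as the logarithmic memory of event counters.

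The lower bound concerns the worst system for a policy. A particular system may have a finite context even when its policy has a bypass or a split, and we do not decide when this happens. The contexts of Section 3.5 are large, and we have not tried to minimize them. The proofs have not been mechanized.

The classification also leaves open state-dependent domain assignments, as used in [2, 4], dynamic policies [14], and nondeterminism that is not recorded in the actions.
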